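\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\Vs}{V^*}
\newcommand{\TD}{\widehat V_{\rm TD}}
\newcommand{\MC}{\widehat V_{\rm MC}}
\newcommand{\numin}{\nu_{\min}(\cG)}
\allowdisplaybreaks[1]

\begin{document}

\begin{center}
{\bf\LARGE Temporal difference learning as averaged Monte Carlo:\\[4pt]
a short proof of the oracle inequality over subgraphs}

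\vspace*{.2in}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Tabular temporal difference (TD) estimation couples all observed states, yet
it remains accurate at a well-visited target when most other states are
rarely seen. Mou and Qian explained this by an oracle inequality, which
bounds the mean squared error of TD in terms of the subgraph Bellman variance
of any sufficiently covered subgraph. We give a short and elementary proof.
TD is compared with just one estimator: first-visit Monte Carlo (MC),
averaged over all rearrangements of the observed transitions. The subgraph
enters afterwards, through a control variate whose average over these
rearrangements is exactly zero. Both steps rest on exchanging the
continuations of two paths at a common state. The proof uses no concentration
inequality, matrix perturbation or determinant. It also strengthens the
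result: the constants are explicit, the remainder has no logarithmic factor,
and the sample-size condition involves only the target.
\end{abstract}

\section{Introduction}\label{sec:introduction}

There are two basic ways to estimate the value of a state from trajectories
of a Markov reward process. First-visit Monte Carlo (MC) averages the returns
that follow the first visit to that state \citep{singh1996}. Temporal
difference (TD) estimation solves the Bellman equation of the empirical model
\citep{sutton1988,bradtke1996}. The accuracy of MC depends only on the
trajectories that reach the target. TD can have a much smaller asymptotic
variance \citep{cheikhi2023}, but its equations involve every observed state,
including those seen only once.

\citet[Theorem~1]{mouqian} proved that TD has both advantages. They attach a
variance $\sigma_\cG^2(s_0)$ to each set of states $\cG$ containing the
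target $s_0$. It is the MC variance when $\cG=\{s_0\}$, and the efficient TD
variance when $\cG$ contains all reachable states. With $n$ trajectories, the
mean squared error of TD is at most $\sigma_\cG^2(s_0)/n$, up to higher-order
terms, for every sufficiently visited $\cG$.

Their proof passes through a second plug-in estimator, built from the
trajectories observed at their visits to $\cG$, and uses twenty lemmas. The
risk of that estimator is bounded by concentration inequalities, leverage
estimates, and leave-one-out and leave-two-out perturbations of an empirical
inverse. TD is then compared with its conditional expectation through a
determinant identity for multigraphs and a change of measure for the singular
terms.

We prove the inequality without this second estimator. Let $\cT$ be the
unordered collection of observed transitions. Informally, we show that
\begin{equation}
 \TD(s_0)\;\approx\;\E\bigl[\MC(s_0)\mid\cT\bigr]\;\approx\;
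 \Vs(s_0)+\E\Bigl[\frac1n\sum_{i=1}^nZ_i\Bigm|\cT\Bigr],
 \label{eq:informal}
\end{equation}
where the $Z_i$ are independent, with mean zero and variance
$\sigma_\cG^2(s_0)$. The oracle inequality then follows from Jensen's
inequality.

The first approximation does not involve $\cG$, and counting on a graph with
two vertices is enough to prove it. The second is our main contribution. Each
$Z_i$ is a weighted sum of centered returns from states of $\cG$. Two
trajectories that meet can exchange their continuations without changing
$\cT$. Inside the conditional expectation, we may therefore replace each of
these returns by an average of returns from other trajectories. After the
replacement, the weights reproduce the MC error at the target, and what is
left is a sum of conditionally independent terms with small variance.

Section~\ref{sec:setup} fixes the model and the estimators.
Section~\ref{sec:oracle} states our bound and the inequality of Mou and Qian
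that it implies. Section~\ref{sec:proofs} gives complete proofs, which invoke
none of the works cited here, and Section~\ref{sec:discussion} concludes.

\subsection{Additional related work}

\paragraph{Conditioning on the observed transitions.}
Paths of a Markov chain with the same start and the same transition counts
are equally likely; see \citet{whittle1955}. \citet{grunewalder2011}
conditioned first-visit MC on these counts and identified the result with
the plug-in estimator in acyclic models. The idea of proving the oracle
inequality by conditioning is due to \citet{mouqian}. Our variable $Z_i$ is
the linear term of their Lemma~1. Our identities~\eqref{eq:mc-cuts}
and~\eqref{eq:td-cuts} are the case $\cG=\{s_0\}$ of their Lemma~11, and we
prove this case directly.

\paragraph{Exchanging continuations.}
Switching paths at a common state is a classical device
\citep{karlin1959,diaconis1980}. Its closest use to ours is by
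\citet{bouzebda2027}, for return cycles of a countable chain. By exchanging
continuations and deleting loops, they compare a fitted value with the
conditional mean of a first-visit estimator (their Proposition~3.2 and
Lemma~4.1). Our Proposition~\ref{prop:bridge} is a variant of this comparison
and of Lemmas~12 and~13 of \citet{mouqian}. Bouzebda and Trevezas also obtain
the efficient linear term by conditioning the first-visit estimator on the
counts. Their expansion is asymptotic, at a fixed chain. The oracle
inequality needs a finite-sample remainder that ignores the states outside
$\cG$, and Proposition~\ref{prop:averaged} supplies it.

\paragraph{Doubly robust estimation and sample splitting.}
Our control variate is modeled on the correction term of doubly robust value
estimators \citep{jiang2016,kallus2020}, with true occupancy ratios as
weights and MC as the preliminary estimate. Computing that estimate on a
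separate half of the sample is also standard \citep{schick1986}. Here both
devices appear only in the analysis, and conditioning on $\cT$ removes the
first-order cost of the split.

\section{Problem setup and estimators}\label{sec:setup}

We work in the model of \citet{mouqian}. A Markov reward process moves on a
finite set $\cS$ until the time $T$ at which it reaches a terminal state
$\emptyset$. Given the history $\cF_t=\sigma(S_0,R_0,\ldots,R_{t-1},S_t)$,
the pair $(R_t,S_{t+1})$ has a joint law $K_{S_t}$ on $\{t<T\}$. We observe
$n$ independent complete trajectories with initial law $\mu$, and index them
by $i$. The standing assumption is that, for some $h\geq1$,
\begin{equation}
 \sup_{s\in\cS}\E_sT^k\leq(kh)^k\quad(k=1,2,\ldots),
 \qquad |R_t|\leq1\quad\text{a.s.}
 \label{eq:horizon}
\end{equation}
The value function is $\Vs(s)=\E_s\sum_{t<T}R_t$, with $\Vs(\emptyset)=0$, so
that $|\Vs|\leq h$.

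Let $\nu(s)$ be the expected number of visits to $s$ by one trajectory, and
let $p_s$ be the probability of at least one visit. Applying the strong
Markov property at the first visit gives
\begin{equation}
 p_s\leq\nu(s)\leq hp_s\leq h.
 \label{eq:occupancy}
\end{equation}
We fix a target $s_0$ with $p_0:=p_{s_0}>0$, and write
$\|X\|_2=(\E X^2)^{1/2}$.

The TD estimator satisfies $\TD(\emptyset)=0$ and, at each observed state $s$,
\begin{equation}
 \sum_{(i,t):\,S^{(i)}_t=s}
 \Bigl\{R^{(i)}_t+\TD(S^{(i)}_{t+1})-\TD(s)\Bigr\}=0.
 \label{eq:td}
\end{equation}
This is the empirical Bellman equation. Its solution is unique, because
complete trajectories make the empirical chain absorbing. Next, let
$\tau_i(s)$ be the time of the first visit of trajectory $i$ to $s$, or
$\infty$ if there is none. With $H_s=\#\{i:\tau_i(s)<\infty\}$, the
first-visit MC estimator is
\[
 \MC(s)=\frac1{H_s}\sum_{i:\,\tau_i(s)<\infty}\;
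 \sum_{\tau_i(s)\leq t<T_i}R^{(i)}_t.
\]
Both estimators are defined to be zero at unobserved states.

\section{Subgraph variance and the oracle inequality}\label{sec:oracle}

\subsection{The subgraph Bellman variance}

A \emph{subgraph} is a deterministic set $\cG\subseteq\cS$ that contains
$s_0$ and on which $\nu$ is positive. Put
\[
 \numin=\min_{s\in\cG}\nu(s),\qquad p_\cG=\min_{s\in\cG}p_s,\qquad
 T_\cG=\inf\{t\geq1:S_t\in\cG\cup\{\emptyset\}\}.
\]
The chain observed at its visits to $\cG$ has transition matrix
$P_\cG(s,u)=\Pp_s(S_{T_\cG}=u)$, for $s,u\in\cG$. The entry $F_\cG(s,u)$ of
$F_\cG=(I-P_\cG)^{-1}$ is the expected number of visits to $u$ starting from
$s$. The \emph{subgraph Bellman variance} of \citet{mouqian} is
\[
 \sigma_\cG^2(s_0)=\sum_{s\in\cG}
 \frac{F_\cG(s_0,s)^2\,\sigma^2_{\cG,\Vs}(s)}{\nu(s)},
 \qquad\text{where}\quad
 \sigma^2_{\cG,\Vs}(s)=\Var_s\Bigl(\sum_{t<T_\cG}R_t+\Vs(S_{T_\cG})\Bigr).
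\]

\subsection{An oracle inequality under target coverage alone}

\begin{theorem}[Oracle inequality with explicit remainder]\label{thm:main}
Assume~\eqref{eq:horizon} and $np_0\geq3\log(enh)$. Then every subgraph $\cG$
satisfies
\begin{equation}
 \bigl\|\TD(s_0)-\Vs(s_0)\bigr\|_2
 \leq\frac{\sigma_\cG(s_0)}{\sqrt n}+\frac{144\,h^2}{n\sqrt{p_0p_\cG}}.
 \label{eq:main}
\end{equation}
\end{theorem}

The proof is in Subsection~\ref{sec:proof-main}. The theorem contains the
main result of Mou and Qian, which is stated in terms of
\[
 \ell_\cG=\log\frac{enh}{\numin},\qquad
 \mathfrak R_\cG=\frac{h^7\ell_\cG^2\min\{h,\ell_\cG^3\}}{n^2\numin^2}.
\]

\begin{corollary}[Theorem~1 of Mou and Qian]\label{cor:oracle}
Assume~\eqref{eq:horizon} and let $C=2\cdot144^2$. For every $\eta\in(0,1]$,
\[
 \E\bigl[\TD(s_0)-\Vs(s_0)\bigr]^2
 \leq\inf_{\cG:\;n\numin\geq Ch^3\ell_\cG^4}
 \left\{(1+3\eta)\frac{\sigma_\cG^2(s_0)}n+\frac C\eta\mathfrak R_\cG\right\}.
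\]
\end{corollary}

Subsection~\ref{sec:proof-cor} gives the deduction. It shows that
$\mathfrak R_\cG$ can be replaced by the smaller quantity
$h^6/\{n^2\nu(s_0)\numin\}$. This removes the logarithms from the remainder,
in line with the authors' remark that they come from the method of proof.
Theorem~\ref{thm:main} also has no coverage condition on $\cG$: a rarely
visited state in $\cG$ only enlarges the remainder. We have not optimized the
constants.

\section{Proofs}\label{sec:proofs}

We reduce Theorem~\ref{thm:main} to the two approximations
in~\eqref{eq:informal}, deduce the corollary, and then prove each
approximation. All sums over time below are dominated by polynomials in the
trajectory lengths, so~\eqref{eq:horizon} allows us to interchange them with
expectations.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Regard each observed transition as a directed edge $e=(e^-,R_e,e^+)$, with a
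source, a reward and a destination. Before each trajectory, insert an edge of
reward zero from $\emptyset$ to its initial state. The sample then becomes a
single closed walk that starts at $\emptyset$ and leaves it $n$ times. Let
$\cT$ be the multiset of edges of this walk. By~\eqref{eq:td}, the estimator
$\TD$ is a function of $\cT$.

\begin{proposition}[Risk of averaged Monte Carlo]\label{prop:averaged}
Under~\eqref{eq:horizon}, for $n\geq2$ and every subgraph $\cG$,
\[
 \bigl\|\E[\MC(s_0)\mid\cT]-\Vs(s_0)\bigr\|_2
 \leq\frac{\sigma_\cG(s_0)}{\sqrt n}+\frac{64\,h^2}{n\sqrt{p_0p_\cG}}.
\]
\end{proposition}

\begin{proposition}[Comparison of TD with averaged Monte Carlo]
\label{prop:bridge}
Under~\eqref{eq:horizon}, for $n\geq2$,
\[
 \bigl\|\TD(s_0)-\E[\MC(s_0)\mid\cT]\bigr\|_2^2\leq(6h)^6\,n(1-p_0)^{n-1}.
\]
\end{proposition}

These are proved in Subsections~\ref{sec:proof-averaged}
and~\ref{sec:proof-bridge}. The condition $np_0\geq3\log(enh)$ forces
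$n\geq3$ and gives $(1-p_0)^{n-1}\leq e^{1-np_0}\leq e^{-2}n^{-3}$. The norm
in Proposition~\ref{prop:bridge} is in fact at most
\[
 216\,h^3\sqrt n\;e^{1/2}(enh)^{-3/2}=\frac{216\,h^{3/2}}{en}\leq\frac{80\,h^2}n.
\]
Since $p_0p_\cG\leq1$, the triangle inequality proves~\eqref{eq:main}.\qed

\subsection{Proof of Corollary~\ref{cor:oracle}}\label{sec:proof-cor}

Suppose that $n\numin\geq Ch^3\ell_\cG^4$. By~\eqref{eq:occupancy}, we have
$\ell_\cG\geq\log(en)\geq1$ and
\[
 np_0\geq n\numin/h\geq3h\ell_\cG\geq3(\ell_\cG+h-1)\geq3\log(enh).
\]
Thus Theorem~\ref{thm:main} applies. Square~\eqref{eq:main}, and use
$(x+y)^2\leq(1+\eta)x^2+2y^2/\eta$ and $p_0p_\cG\geq\nu(s_0)\numin/h^2$. This
yields
\[
 \E\bigl[\TD(s_0)-\Vs(s_0)\bigr]^2
 \leq(1+\eta)\frac{\sigma_\cG^2(s_0)}n
 +\frac C\eta\cdot\frac{h^6}{n^2\nu(s_0)\numin}.
\]
The last fraction is at most $\mathfrak R_\cG$, and we take the infimum over
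$\cG$.\qed

\subsection{Proof of Proposition~\ref{prop:averaged}}\label{sec:proof-averaged}

For one trajectory and $t\leq T$, define the centered return
\[
 D_t=\sum_{t\leq u<T}R_u-\Vs(S_t).
\]
The Markov property and~\eqref{eq:horizon} give, on $\{t<T\}$,
\begin{equation}
 \E[D_t\mid\cF_t]=0,\qquad \E[D_t^2\mid\cF_t]\leq4h^2,\qquad
 |D_t|\leq T-t+h.
 \label{eq:returns}
\end{equation}
The first lemma writes the subgraph variance in terms of these returns.

\begin{lemma}[Weights for a subgraph]\label{lem:weights}
There are $\cF_t$-measurable weights $w_t$, vanishing unless $t<T$ and
$S_t\in\cG$, such that
\begin{enumerate}
\item[\textup{(a)}] $|w_t|\leq1/p_0$ and $\E\sum_t|w_t|\leq2h$;
\item[\textup{(b)}] $\E\sum_tw_tf(S_t)=f(s_0)$ for every $f:\cG\to\mathbb R$;
\item[\textup{(c)}] $Z=\sum_tw_tD_t$ has mean zero and variance
$\sigma_\cG^2(s_0)$.
\end{enumerate}
\end{lemma}

Write $Z_i$ for the value of $Z$ on trajectory $i$. Set $m=\lceil n/2\rceil$
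and call trajectories $m+1,\ldots,n$ the \emph{second half}. Let $H'_s$ count
those that visit $s$, and let
\[
 \overline D(s)=\frac1{H'_s}\sum_{j>m:\;\tau_j(s)<\infty}D^{(j)}_{\tau_j(s)}
\]
be their MC error at $s$, with $\overline D(s)=0$ if $H'_s=0$. In each
trajectory $i\leq m$, we replace the centered return by this average whenever
the latter is available:
\[
 \widetilde D^{(i)}_t=\overline D(s)+\one\{H'_s=0\}D^{(i)}_t
 \quad\text{when }S^{(i)}_t=s,
 \qquad
 \widetilde Z_i=\sum_tw^{(i)}_t\widetilde D^{(i)}_t.
\]
The next two lemmas say that the replacement preserves the conditional mean
given $\cT$ and leaves a small second moment. The difference
$Z_i-\widetilde Z_i$ is the control variate mentioned earlier.

\begin{lemma}[Exchange identity]\label{lem:exchange}
For $i\leq m$, we have $\E[Z_i-\widetilde Z_i\mid\cT]=0$.
\end{lemma}

\begin{lemma}[Moments after replacement]\label{lem:moments}
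For $i\leq m$,
\[
 \E[\widetilde Z_i\mid\text{second half}\,]=\overline D(s_0),
 \qquad
 \E\widetilde Z_i^2\leq\frac{1728\,h^4}{np_0p_\cG}.
\]
\end{lemma}

The three lemmas are proved in
Subsubsections~\ref{sec:proof-weights}--\ref{sec:proof-moments}. We first use
them to finish the argument. Let $\Delta=\MC(s_0)-\Vs(s_0)$.

Permuting the trajectories does not change $\cT$, and this has two
consequences. First, $\E[Z_i\mid\cT]$ is the same for all $i\leq n$. Second,
given the set $J$ of indices of the trajectories that visit $s_0$, those
trajectories are i.i.d. Hence $\E[D^{(j)}_{\tau_j(s_0)}\mid\cT,J]$ is the same
for all $j\in J$. When $H'_{s_0}>0$, both $\Delta$ and $\overline D(s_0)$ are
averages of the variables $D^{(j)}_{\tau_j(s_0)}$ over sets determined by
$J$, so
\[
 \E[\Delta\one\{H'_{s_0}>0\}\mid\cT]=\E[\overline D(s_0)\mid\cT].
\]
Together with Lemma~\ref{lem:exchange}, these facts give the exact identity
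\begin{equation}
 \E[\Delta\mid\cT]
 =\E\biggl[\frac1n\sum_{i\leq n}Z_i
 -\frac1m\sum_{i\leq m}\bigl\{\widetilde Z_i-\overline D(s_0)\bigr\}
 +\Delta\one\{H'_{s_0}=0\}\biggm|\cT\biggr].
 \label{eq:key}
\end{equation}
By Jensen's inequality, it suffices to add the $L^2$ norms of the three terms
inside the brackets.

The first term has norm $\sigma_\cG(s_0)/\sqrt n$ by
Lemma~\ref{lem:weights}(c). Given the second half, the summands of the second
term are i.i.d., and they are centered by Lemma~\ref{lem:moments}. Its norm
is therefore at most
\[
 \bigl(\E\widetilde Z_1^2/m\bigr)^{1/2}\leq\frac{59\,h^2}{n\sqrt{p_0p_\cG}}.
\]
For the third term, \eqref{eq:returns} and $|\Vs|\leq h$ give
$\E[\Delta^2\mid J]\leq4h^2$, also when $J$ is empty. Since $n-m\geq n/3$ and
$e^{-x}\leq1/(ex)$, its norm is at most
\[
 2h(1-p_0)^{(n-m)/2}\leq2he^{-np_0/6}\leq\frac{5h}{np_0}
 \leq\frac{5h^2}{n\sqrt{p_0p_\cG}}.
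\]
The sum of the three bounds is the one claimed.\qed

\subsubsection{Proof of Lemma~\ref{lem:weights}}\label{sec:proof-weights}

Put $a(s)=F_\cG(s_0,s)/\nu(s)$ for $s\in\cG$. Counting only the visits to $s$
from the first visit to $s_0$ onward gives $\nu(s)\geq p_0F_\cG(s_0,s)$. Thus
$0\leq a\leq1/p_0$.

Let $t_1<\cdots<t_r$ be the times of the visits to $\cG$, possibly none, and
let $t_{r+1}=T$. Define
\[
 w_{t_1}=a(S_{t_1})\quad(r\geq1),\qquad
 w_{t_k}=a(S_{t_k})-a(S_{t_{k-1}})\quad(2\leq k\leq r),
\]
and $w_t=0$ at all other times. Then $|w_t|\leq1/p_0$, and (a) follows from
\[
 \E\sum_t|w_t|\leq2\,\E\sum_{k\leq r}a(S_{t_k})
 =2\sum_{s\in\cG}F_\cG(s_0,s)\leq2\,\E_{s_0}T\leq2h.
\]
Set $f(\emptyset)=0$. Summation by parts and the strong Markov property
give (b):
\[
 \E\sum_tw_tf(S_t)
 =\E\sum_{k\leq r}a(S_{t_k})\{f(S_{t_k})-f(S_{t_{k+1}})\}
 =\sum_{s\in\cG}F_\cG(s_0,s)\,[(I-P_\cG)f](s)=f(s_0).
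\]
Since $D_T=0$, summation by parts also gives
$Z=\sum_{k\leq r}a(S_{t_k})(D_{t_k}-D_{t_{k+1}})$. The increment
\[
 D_{t_k}-D_{t_{k+1}}
 =\sum_{t_k\leq t<t_{k+1}}R_t+\Vs(S_{t_{k+1}})-\Vs(S_{t_k})
\]
is known at time $t_{k+1}$. Given $\cF_{t_k}$, it has mean zero and variance
$\sigma^2_{\cG,\Vs}(S_{t_k})$. The terms of $Z$ are thus martingale
differences, so $\E Z=0$ and
$\E Z^2=\sum_{s\in\cG}\nu(s)a(s)^2\sigma^2_{\cG,\Vs}(s)=\sigma_\cG^2(s_0)$.\qed

\subsubsection{Proof of Lemma~\ref{lem:exchange}}\label{sec:proof-exchange}

Fix $j>m$, $t\geq0$ and $s\in\cG$, and let
$A=\{S^{(i)}_t=s,\ \tau_j(s)<\infty\}$. Condition on trajectory $i$ up to
time $t$, on trajectory $j$ up to time $\tau_j(s)$, and on all the other
trajectories. These data determine $A$, $w^{(i)}_t$ and $H'_s$. On $A$, the
two continuations are independent trajectories started at $s$, by the strong
Markov property. Exchanging them preserves their joint law, leaves $\cT$
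unchanged, and interchanges $D^{(i)}_t$ with $D^{(j)}_{\tau_j(s)}$. Hence,
for every bounded measurable $\phi$,
\[
 \E\biggl[\phi(\cT)\,\frac{\one_A}{H'_s}\,w^{(i)}_t
 \bigl(D^{(i)}_t-D^{(j)}_{\tau_j(s)}\bigr)\biggr]=0,
\]
where the integrand is zero outside $A$. Summing the integrands over $j>m$
gives
\[
 \phi(\cT)\,\one\{S^{(i)}_t=s\}\,w^{(i)}_t
 \bigl(D^{(i)}_t-\widetilde D^{(i)}_t\bigr).
\]
This also holds when $H'_s=0$, since both expressions then vanish. Summing
over $s$ and $t$ yields $\E[\phi(\cT)(Z_i-\widetilde Z_i)]=0$.\qed

\subsubsection{Proof of Lemma~\ref{lem:moments}}\label{sec:proof-moments}

We drop the index $i$. The trajectory is independent of the second half.
Given the second half, $\sum_tw_t\overline D(S_t)$ has mean
$\overline D(s_0)$ by Lemma~\ref{lem:weights}(b), and
$\sum_tw_t\one\{H'_{S_t}=0\}D_t$ has mean zero by~\eqref{eq:returns}. This
proves the first claim.

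For the second claim, condition instead on the trajectory, and write $\E'$
for expectation over the second half. Put $U_t=T-t+3h$, and suppose that
$S_t=s\in\cG$. Given $H'_s$, the second moment of $\widetilde D_t$ is at most
$4h^2/H'_s$ if $H'_s\geq1$, and equals $D_t^2$ if $H'_s=0$. In both cases it
is at most $U_t^2/(H'_s+1)$. As $H'_s$ is binomial with parameters $n-m$ and
$p_s$,
\[
 \E'\widetilde D_t^2\leq U_t^2\,\E\frac1{H'_s+1}
 =U_t^2\,\frac{1-(1-p_s)^{n-m+1}}{(n-m+1)p_s}
 \leq\frac{2U_t^2}{np_\cG}.
\]
Minkowski's inequality now gives
\[
 \E'\widetilde Z^2
 \leq\frac2{np_\cG}\Bigl(\sum_{t<T}|w_t|U_t\Bigr)^2
 \leq\frac4{np_\cG}\sum_{t<T}|w_t|U_t\sum_{t\leq u<T}|w_u|U_u
 \leq\frac4{np_0p_\cG}\sum_{t<T}|w_t|U_t^3,
\]
because the inner sum has at most $U_t$ terms, each at most $U_t/p_0$.
By~\eqref{eq:horizon}, $\E[U_t^3\mid\cF_t]\leq(3h+3h)^3$ on $\{t<T\}$. Taking
expectations and using Lemma~\ref{lem:weights}(a) bounds $\E\widetilde Z^2$
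by $4\cdot2h\cdot216h^3/(np_0p_\cG)$.\qed

\subsection{Proof of Proposition~\ref{prop:bridge}}\label{sec:proof-bridge}

Fix $\cT$ and treat its edges as distinct objects, even if their values
coincide. Let $N$ be the number of edges leaving $s_0$. If $N=0$, both
estimators are zero, so assume $N\geq1$.

A \emph{tour} is an ordering of all the edges into a closed walk starting at
$\emptyset$. A \emph{cut} is a partition of the edges into walks, called
\emph{pieces}, that begin and end in $\{\emptyset,s_0\}$ and have no interior
vertex in this set. Each tour determines a cut, obtained by breaking it at
every visit to $\emptyset$ or $s_0$. Color a piece and its edges \emph{red}
if it begins at $s_0$, and \emph{blue} if it begins at $\emptyset$. For a cut
$c$, put
\[
 Y(c)=\sum_{e\text{ red in }c}R_e,\qquad
 H(c)=\#\{\text{pieces from }s_0\text{ to }\emptyset\},
\]
and let $W=\sum_cH(c)$. Since $s_0$ has equal indegree and outdegree, $H(c)$
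is also the number of pieces from $\emptyset$ to $s_0$. In a tour with cut
$c$, the red edges are those that follow the first visit to $s_0$ in their
trajectory. For that tour, $H_{s_0}=H(c)$ and $\MC(s_0)=Y(c)/H(c)$.

\medskip
\noindent\textbf{1. Average MC over tours.}
Let $K_\emptyset$ be the law of $(0,S_0)$, and define a measure $\lambda$ on
edges by $\lambda(\{s\}\times\cdot)=K_s$ for $s\in\cS\cup\{\emptyset\}$. On
the event that the sample has $M$ edges, its law is the restriction of
$\lambda^{\otimes M}$ to the closed walks from $\emptyset$ that leave
$\emptyset$ exactly $n$ times. The product measure is invariant under
permutations of the coordinates. So the conditional expectation of a
statistic given $\cT$ is its average over all tours.

Exactly $n!\,(N-1)!\,H(c)$ tours have cut $c$. This is the two-vertex case of
the BEST theorem \citep{best1951}, and it is seen as follows. A tour orders
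the $n$ blue pieces and the $N$ red pieces, with the last red piece ending at
$\emptyset$. Conversely, given two such orders, start at $\emptyset$ and
always take the next unused piece from the current vertex. By degree balance,
the walk can stop only at $\emptyset$, after using every piece that leaves or
enters $\emptyset$. These include the last red piece, so all pieces have been
used.

Thus the cut $c$ has weight $H(c)/W$ in the average, and
\begin{equation}
 \E[\MC(s_0)\mid\cT]=\frac1W\sum_{c:\,H(c)\geq1}Y(c).
 \label{eq:mc-cuts}
\end{equation}

\medskip
\noindent\textbf{2. Write TD as a sum over all cuts.}
Suppose that $e$ and $e'$ leave the same vertex $s\notin\{\emptyset,s_0\}$
and lie in different pieces $\alpha e\beta$ and $\alpha'e'\beta'$. The
\emph{switch} at $(e,e')$ replaces these pieces by $\alpha e'\beta'$ and
$\alpha'e\beta$. The result is a cut, and switching again restores the
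original one. The switch is therefore a bijection from the cuts with $e$ red
and $e'$ blue to those with $e$ blue and $e'$ red. Consequently, $e$ and $e'$
are red in equally many cuts. Edges leaving $s_0$ are always red, and edges
leaving $\emptyset$ never are. Hence the number of cuts in which an edge $e$
is red is a function $g(e^-)$ of its source, with $g(\emptyset)=0$.

Let $\widehat\delta_e=R_e+\TD(e^+)-\TD(e^-)$. Telescoping along the red
pieces, and then using~\eqref{eq:td}, we obtain
\[
 \sum_c\bigl\{Y(c)-H(c)\TD(s_0)\bigr\}
 =\sum_c\;\sum_{e\text{ red in }c}\widehat\delta_e
 =\sum_{s\text{ observed}}g(s)\sum_{e:\,e^-=s}\widehat\delta_e=0.
\]
In other words,
\begin{equation}
 \TD(s_0)=\frac1W\sum_cY(c).
 \label{eq:td-cuts}
\end{equation}

\medskip
\noindent\textbf{3. Bound the extra cuts.}
The sums in~\eqref{eq:mc-cuts} and~\eqref{eq:td-cuts} differ only by the cuts
with $H(c)=0$. In such a cut, the red pieces avoid $\emptyset$ and the blue
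pieces avoid $s_0$. The edges form a connected graph, so some red piece and
some blue piece share a vertex, which is interior to both. Choose a red edge
$e$ and a blue edge $e'$ leaving that vertex, and switch at $(e,e')$. The new
cut $c'$ has $H(c')=1$.

In any tour with cut $c'$, exactly one trajectory visits $s_0$. It consists
of the piece from $\emptyset$ to $s_0$ and all the red pieces of $c'$, so its
number of transitions $L(c')$ depends only on $c'$. These transitions include
$e$, $e'$ and every edge that was red in $c$. It follows that
$|Y(c)|\leq L(c')$. Moreover, $(c',e,e')$ determines $c$, so at most
$L(c')^2$ cuts $c$ lead to the same $c'$. Therefore
\[
 \bigl|\TD(s_0)-\E[\MC(s_0)\mid\cT]\bigr|
 \leq\frac1W\sum_{c':\,H(c')=1}L(c')^3=\E[L^3\mid\cT],
\]
where $L=T_i$ if trajectory $i$ is the only one to visit $s_0$, and $L=0$ if
$H_{s_0}\neq1$. The equality uses the weights found in Step~1. By Jensen's
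inequality, the second moment of the left side is at most $\E L^6$.
Independence of the trajectories and~\eqref{eq:horizon} give
$\E L^6\leq n(1-p_0)^{n-1}(6h)^6$.\qed

\section{Discussion and conclusion}\label{sec:discussion}

The proof locates the adaptivity of TD in a symmetry. Up to a correction
controlled by the event that exactly one trajectory visits the target, TD is
the conditional mean of first-visit MC. That conditional mean is unchanged
when we add a statistic that changes sign under an exchange of continuations.
Each subgraph provides a sum of such statistics, and so provides a risk bound
for the same estimator.

The structure of the subgraph is used only in Lemma~\ref{lem:weights}. Any
adapted weights that are supported on visits to $\cG$ and satisfy parts (a)
and (b) of that lemma give~\eqref{eq:main}, with $\sigma_\cG^2(s_0)$ replaced
by the variance of $\sum_tw_tD_t$. The logarithm in the sample-size condition
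serves only to absorb the bound of Proposition~\ref{prop:bridge}. We leave
open whether it can be removed, and what the best power of $h$ in the
remainder is.

\begin{thebibliography}{99}

\bibitem[Bouzebda and Trevezas(2027)]{bouzebda2027}
S.~Bouzebda and S.~Trevezas.
Transition counts, stationary responses and the bootstrap for countable
Markov chains. arXiv:2612.42987, 2027.

\bibitem[Bradtke and Barto(1996)]{bradtke1996}
S.~J. Bradtke and A.~G. Barto.
Linear least-squares algorithms for temporal difference learning.
\emph{Machine Learning}, 22:33--57, 1996.

\bibitem[Cheikhi and Russo(2023)]{cheikhi2023}
D.~Cheikhi and D.~Russo.
On the statistical benefits of temporal difference learning.
In \emph{International Conference on Machine Learning}, 2023.
arXiv:2301.13289.

\bibitem[Diaconis and Freedman(1980)]{diaconis1980}
P.~Diaconis and D.~Freedman.
De Finetti's theorem for Markov chains.
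\emph{Annals of Probability}, 8:115--130, 1980.

\bibitem[Gr\"unew\"alder and Obermayer(2011)]{grunewalder2011}
S.~Gr\"unew\"alder and K.~Obermayer.
The optimal unbiased value estimator and its relation to LSTD, TD and MC.
\emph{Machine Learning}, 83:289--330, 2011. arXiv:0908.3458.

\bibitem[Jiang and Li(2016)]{jiang2016}
N.~Jiang and L.~Li.
Doubly robust off-policy value evaluation for reinforcement learning.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem[Kallus and Uehara(2020)]{kallus2020}
N.~Kallus and M.~Uehara.
Double reinforcement learning for efficient off-policy evaluation in Markov
decision processes. \emph{Journal of Machine Learning Research}, 21, 2020.
arXiv:1908.08526.

\bibitem[Karlin and McGregor(1959)]{karlin1959}
S.~Karlin and J.~McGregor.
Coincidence probabilities.
\emph{Pacific Journal of Mathematics}, 9:1141--1164, 1959.

\bibitem[Mou and Qian(2024)]{mouqian}
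W.~Mou and J.~Qian.
Temporal difference learning adapts to incomplete coverage: an oracle
inequality over subgraphs. arXiv:2411.09731, first posted in 2024.
Statement numbers refer to the version with this title.

\bibitem[Schick(1986)]{schick1986}
A.~Schick.
On asymptotically efficient estimation in semiparametric models.
\emph{Annals of Statistics}, 14:1139--1151, 1986.

\bibitem[Singh and Sutton(1996)]{singh1996}
S.~P. Singh and R.~S. Sutton.
Reinforcement learning with replacing eligibility traces.
\emph{Machine Learning}, 22:123--158, 1996.

\bibitem[Sutton(1988)]{sutton1988}
R.~S. Sutton.
Learning to predict by the methods of temporal differences.
\emph{Machine Learning}, 3:9--44, 1988.

\bibitem[van Aardenne-Ehrenfest and de~Bruijn(1951)]{best1951}
T.~van Aardenne-Ehrenfest and N.~G. de~Bruijn.
Circuits and trees in oriented linear graphs.
\emph{Simon Stevin}, 28:203--217, 1951.

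\end{thebibliography}

\end{document}
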